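# A One-Call Reduction from Associative Bandits to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Strehl, Mesterharm, Littman and Hirsh showed that associative bandit problems can be solved with experience polynomial in the VC dimension of the hypothesis class, and in polynomial time whenever the class has a polynomial-time classification learner. We give a short, complete proof. For each arm, we replace a random half of the payoffs by the complements of independent payoffs, call the classification learner once, and average fresh payoffs on each side of the hypothesis it returns. The analysis consists of two elementary inequalities about a pair of independent inputs. We also improve the original sample bound for finite classes.

## 1. Introduction

An associative bandit learner sees an input, pulls an arm, and observes a random payoff. Each arm has two payoff rates, and a hidden hypothesis determines which one applies to the input. Strehl et al. (2006) reduced this problem to classification. Their proof has three obstacles to overcome:

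- **Degenerate targets**: The hidden hypothesis is hard to recover if its two rates are close or one of its sides is rare. Each possibility gets a separate argument.
- **Unknown costs**: Cost-sensitive classification recovers the hypothesis if the cost lies well between the two unknown rates. Three costs are tried, each implemented by rejection sampling.
- **Selection**: One of the three resulting hypotheses must be chosen. This takes a second learning algorithm, with its own analysis.

All three come from trying to recover the hidden hypothesis. We ask only that inputs receiving the same label usually have similar payoff rates. Averaging needs nothing more, and after a simple relabeling every near-optimal classifier has this property, whether or not the target is degenerate.

Section 2 states the problem and the theorem. Section 3 passes to payoff prediction and analyzes averaging. Section 4 gives the reduction, Section 5 derives sample bounds, and Section 6 concludes.

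## 2. The Associative Bandit Problem

Let $H$ be a known class of functions $X\to\{0,1\}$ with finite VC dimension $d$, and let $D$ be an unknown distribution on $X$. We make the usual measurability assumptions. In the *associative bandit problem* (ABP), each arm $i\in\{1,\dots,k\}$ has an unknown target $h_i^*\in H$ and unknown rates $p_i^0,p_i^1\in[0,1]$. On each trial the learner sees an independent $x\sim D$, pulls an arm $i$, and receives a Boolean payoff with mean $f_i(x):=p_i^{h_i^*(x)}$. A policy $\pi:X\to\{1,\dots,k\}$ has return $\mathtt{Ret}(\pi):=E\,f_{\pi(x)}(x)$, and $\pi^*(x):=\operatorname{argmax}_i f_i(x)$ is optimal.

**Definition 1** *An algorithm is* **ABP-PAC** *if, given $\epsilon,\delta\in(0,1)$, it uses a number of trials polynomial in $1/\epsilon$, $1/\delta$, $k$ and $d$, and with probability at least $1-\delta$ outputs a policy whose return is at least $\mathtt{Ret}(\pi^*)-\epsilon$.*

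The main result of Strehl et al. (2006) is the combined conclusion of their Sections 3.1, 4.1 and 5. It involves two further problems, associative prediction and classification, which we define in Sections 3 and 4.

**Theorem 1** *(a) Any efficient classification learner for $H$ yields an efficient associative-prediction learner and an ABP-PAC algorithm. Both run in polynomial time if the classification learner and its hypotheses do. Executing the resulting policy takes $k$ hypothesis evaluations and $O(k)$ other operations.*

*(b) For every $H$ of finite VC dimension, an efficient associative-prediction learner and an ABP-PAC algorithm exist.*

Our proof of (a) uses only the Hoeffding and Markov inequalities. Part (b) also uses the standard VC bound for classification, as the original proof does.

### 2.1. Related Work

The problem goes back to Kaelbling (1994). From Strehl et al. (2006) we keep the formulation, the plan of predicting each arm separately, and the observation that an arm's mean payoff is a threshold between its two rates. We use none of their lemmas.

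Our relabeling is a randomized form of the *peer loss* of Liu and Guo (2020), which scores a prediction against both its own label and an independent one. The classification error in Section 4.1 is an affine function of their expected 0–1 peer loss. Blum and Mitchell (1998) and Menon et al. (2015) used the closely related fact that balanced error tolerates class-conditional noise.

The pairwise analysis comes from ranking. Lemma 2 amounts to keeping only the tied pairs in the ranking-regret formula of Clémençon et al. (2008), in the version with ties given by Agarwal (2014). Narasimhan and Agarwal (2013) showed that a good ranker can be calibrated into a good probability estimator. Our calibration step is binning (Zadrozny & Elkan, 2001) with two bins. The contribution here is to combine these ideas into a one-call reduction, and to prove the necessary pieces directly.

Other reductions address broader problems. Kearns and Wu (2017) let the hidden hypothesis select between two general outcome distributions, and need only a noise-tolerant learner. Their proof meets all three obstacles above: it treats degenerate mixtures separately, guesses rates on a grid, and selects a model by maximum likelihood. Probing (Langford & Zadrozny, 2005) estimates arbitrary conditional probabilities, but its predictor combines many classifiers. The Offset Tree (Beygelzimer & Langford, 2009) trains classifiers to compare arms. The optimal comparisons depend on several targets and need not belong to $H$.

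## 3. The Associative Prediction Problem

The *associative prediction problem* (APP) concerns one arm, with target $h^*\in H$ and payoff rate $f(x):=p^{h^*(x)}$. An oracle $EX$ returns independent pairs $(x,y)$ with $x\sim D$, $y\in\{0,1\}$ and $E(y\mid x)=f(x)$. Given $\epsilon,\mu,\delta\in(0,1)$, the learner must output $h\in H$ and $\hat p^0,\hat p^1\in[0,1]$ such that, with probability at least $1-\delta$, the predictor $\hat f(x):=\hat p^{h(x)}$ satisfies

$$\Pr_{x\sim D}\big(|\hat f(x)-f(x)|>\epsilon\big)\le\mu. \tag{1}$$

The learner is *efficient* if its number of calls to $EX$ is polynomial in $1/\epsilon$, $1/\mu$, $1/\delta$ and $d$.

Throughout, $(x,y)$ and $(x',y')$ are independent draws from $EX$, and $[S]$ is the indicator of a statement $S$.

### 3.1. From Predictions to Policies

Pulling arm $i$ regardless of the input simulates $EX$ for that arm. Given a predictor $\hat f_i$ for each arm, let $\hat\pi(x):=\operatorname{argmax}_i\hat f_i(x)$. At an input where $a=\pi^*(x)$ and $b=\hat\pi(x)$ differ, we have $\hat f_b\ge\hat f_a$, and so $f_a-f_b\le(f_a-\hat f_a)+(\hat f_b-f_b)$. Hence

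$$\mathtt{Ret}(\pi^*)-\mathtt{Ret}(\hat\pi)\le\sum_{i=1}^k E\,|\hat f_i(x)-f_i(x)|. \tag{2}$$

Equation 1 implies $E|\hat f-f|\le\epsilon+\mu$. Any efficient APP learner therefore gives an ABP-PAC algorithm: run it on each arm with both accuracy parameters set to $\epsilon/(2k)$ and failure probability $\delta/k$.

### 3.2. Prediction by Averaging

A hypothesis $h$ splits $X$ into two *cells*. For $j\in\{0,1\}$, let $\hat p^j$ be the average payoff of the sample points in cell $j$, or $0$ if there are none. Define the cell's weight, impurity and prediction error by

$$
\begin{aligned}
w_j&:=\Pr\big(h(x)=j\big),\\
I_j&:=E\big(|f(x)-f(x')|\,[h(x)=h(x')=j]\big),\\
e_j&:=E\big(|f(x)-\hat p^j|\,[h(x)=j]\big).
\end{aligned}
$$

The sample is held fixed in these expectations. Our first inequality says that averaging works on cells of low impurity.

**Lemma 1** *Fix $h$, and compute $\hat p^0,\hat p^1$ from $n:=\lceil 32\ln(16/\delta)/(\epsilon\mu)^2\rceil$ fresh draws. With probability at least $1-\delta/2$, both cells satisfy*

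$$w_je_j\le I_j+w_j\,\epsilon\mu/4.$$

**Proof:** Let $s_j:=E(y\,[h(x)=j])$, and let $\hat w_j,\hat s_j$ be the empirical versions of $w_j,s_j$. By the Hoeffding and union bounds, all four estimates are within $\epsilon\mu/8$ of their means, except with probability $8e^{-n\epsilon^2\mu^2/32}\le\delta/2$. In that case, since $\hat s_j=\hat w_j\hat p^j$,

$$|w_j\hat p^j-s_j|\le|w_j-\hat w_j|\,\hat p^j+|\hat s_j-s_j|\le\epsilon\mu/4.$$

For every fixed $x$ we also have $w_jf(x)-s_j=E_{x'}\big((f(x)-f(x'))\,[h(x')=j]\big)$. The triangle inequality gives

$$w_j\,|f(x)-\hat p^j|\le E_{x'}\big(|f(x)-f(x')|\,[h(x')=j]\big)+\epsilon\mu/4.$$

Multiply by $[h(x)=j]$ and take the expectation over $x$. □

## 4. Classification

A *classification learner* for $H$ receives $\gamma,\delta\in(0,1)$ and at most $M(\gamma,\delta)$ independent examples $(x,z)$ from an arbitrary distribution on $X\times\{0,1\}$. Write $\operatorname{err}(h):=\Pr(h(x)\ne z)$. With probability at least $1-\delta$, the learner must output $h\in H$ with

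$$\operatorname{err}(h)\le\inf_{g\in H}\operatorname{err}(g)+\gamma.$$

It is *efficient* if $M$ is polynomial in $1/\gamma$, $1/\delta$ and $d$.

### 4.1. From Classification to Associative Prediction

Like Strehl et al., we take $H$ to be closed under complementation. Section 4.2 shows that this loses no generality. Complementing $h^*$ and exchanging its two rates leaves $f$ unchanged, so in the analysis we may assume $p^1\ge p^0$.

Define an oracle $EX'$ that draws $(x,y)$ and $(x',y')$, tosses a fair coin, and returns $(x,z)$, where

$$z:=\begin{cases}y&\text{on heads,}\\ 1-y'&\text{on tails.}\end{cases}$$

Our second inequality says that excess error on these examples bounds impurity.

**Lemma 2** *Under $EX'$, every $h:X\to\{0,1\}$ satisfies*

$$I_0+I_1\le 2\big(\operatorname{err}(h)-\operatorname{err}(h^*)\big).$$

**Proof:** We have $E z=1/2$ and $E(2z-1\mid x,x')=f(x)-f(x')$. Since $[h(x)\ne z]=z-(2z-1)h(x)$,

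$$\operatorname{err}(h)=\tfrac12-E\big((f(x)-f(x'))\,h(x)\big). \tag{3}$$

Adding the same equation with $x$ and $x'$ exchanged gives

$$1-2\operatorname{err}(h)=E\big((f(x)-f(x'))\,(h(x)-h(x'))\big).$$

For any $h$, the product on the right is at most $|f(x)-f(x')|\,[h(x)\ne h(x')]$. For $h^*$ it equals $|f(x)-f(x')|$, because $p^1\ge p^0$. Subtracting,

$$2\big(\operatorname{err}(h)-\operatorname{err}(h^*)\big)\ge E\big(|f(x)-f(x')|\,[h(x)=h(x')]\big)=I_0+I_1.\qquad\square$$

---

**Algorithm 1** ClassifyAndAverage

1. Run the classification learner on $EX'$ with accuracy $\gamma:=\epsilon\mu^2/16$ and failure probability $\delta/2$, obtaining $h$.
2. Draw $n$ fresh pairs from $EX$, with $n$ as in Lemma 1. Output $h$ and its cell averages $\hat p^0,\hat p^1$.

---

**Theorem 2** *Algorithm 1 calls $EX$ at most $2M(\epsilon\mu^2/16,\delta/2)+n$ times. With probability at least $1-\delta$, its output satisfies Equation 1, and also $E|\hat f-f|\le\mu$.*

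**Proof:** Each call to $EX'$ uses two calls to $EX$. With probability at least $1-\delta$, the learner succeeds and the conclusion of Lemma 1 holds for its output. Lemma 2 then gives $I_j\le2\gamma$, so

$$w_je_j\le\epsilon\mu^2/8+w_j\,\epsilon\mu/4.$$

Thus each cell has either $w_j\le\mu/2$ or, on dividing by $w_j$, $e_j\le\epsilon\mu/2$. The inputs in that cell with error above $\epsilon$ have probability at most $\min\{w_j,e_j/\epsilon\}\le\mu/2$, by Markov's inequality. Also $e_j\le\mu/2$, since $e_j\le w_j$. Sum over the two cells. □

**Proof of Theorem 1(a):** By Theorem 2, Algorithm 1 is an efficient APP learner, and Section 3.1 turns it into an ABP-PAC algorithm. Outside the classification learner, it only relabels examples, evaluates hypotheses and computes averages. The policy evaluates one hypothesis per arm and takes a maximum. □

### 4.2. Discussion

Closure under complementation can be arranged from a learner for $H$ alone. Run the learner with parameters $(\gamma/2,\delta/3)$ on examples $(x,z)$ to get $h_1$, and on examples $(x,1-z)$ to get $h_2$. If both runs succeed, one of $h_1$ and $1-h_2$ is within $\gamma/2$ of optimal among the members of $H$ and their complements. By the Hoeffding bound, $\lceil8\ln(12/\delta)/\gamma^2\rceil$ further examples estimate both errors to within $\gamma/4$, except with probability $\delta/3$. Keeping the empirically better one gives an efficient learner for the enlarged class. If Algorithm 1 then outputs $1-h_2$, report $h_2\in H$ with the two averages exchanged.

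Theorem 1 asserts polynomial bounds, and the two proofs produce different polynomials. The original reduction makes three calls at accuracy $\epsilon^3\mu/480$, and spends up to $8/\epsilon$ draws in expectation on each example. Algorithm 1 makes one call at accuracy $\epsilon\mu^2/16$, and spends two draws on each example. Our accuracy requirement is milder when $\mu>\epsilon^2/30$ and stricter when $\mu<\epsilon^2/30$.

## 5. Solving the Classification Problem

We use the VC uniform convergence theorem in the following form (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). There is an absolute constant $C$ such that, given at least $C(d+\ln(1/\delta))/\gamma^2$ independent examples from any distribution, with probability at least $1-\delta$ every $h\in H$ has empirical error within $\gamma/2$ of $\operatorname{err}(h)$.

**Proof of Theorem 1(b):** By this bound, minimizing empirical error is an efficient classification learner. Apply part (a). □

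For an explicit bound, run Algorithm 1 on each arm with $(1/2,\epsilon/k,\delta/k)$ in place of $(\epsilon,\mu,\delta)$. By Equation 2 and the last claim of Theorem 2, the policy is $\epsilon$-optimal with probability at least $1-\delta$. The number of trials is $O\big(k^5(d+\ln(2k/\delta))/\epsilon^4\big)$.

### 5.1. Finite Hypothesis Classes

The proof of Theorem 1 is now complete. Strehl et al. also give a separate algorithm that solves APP for finite $H$ with $O(\ln(|H|/\delta)/(\epsilon^3\mu^3))$ draws. Algorithm 1 covers this case too, and saves a factor of $1/\epsilon$. The proof is the usual fast-rate argument for bounded label noise (see Massart & Nédélec, 2006). Adding complements at most doubles $|H|$, so we keep the conventions of Section 4.1.

**Theorem 3** *Let $H$ be finite, and let Step 1 minimize empirical error on $m:=\lceil1024\ln(2|H|/\delta)/(\epsilon^2\mu^3)\rceil$ examples. Then Algorithm 1 solves APP with $2m+n=O(\ln(|H|/\delta)/(\epsilon^2\mu^3))$ draws.*

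**Proof:** Let $Z:=Ef(x)$ and $\beta:=\min\{p^1-Z,\,Z-p^0\}\in[0,1/2]$. The positive and negative parts of $f-Z$ have equal means, so $E|f-Z|\le2\beta$.

Suppose $\beta\le\epsilon\mu/16$. Since $|f(x)-f(x')|\le|f(x)-Z|+|f(x')-Z|$, every $h$ has

$$I_j\le2w_j\,E|f-Z|\le w_j\,\epsilon\mu/4.$$

On the event of Lemma 1, both cells therefore have $e_j\le\epsilon\mu/2$, and Markov's inequality gives Equation 1.

Suppose instead that $\beta>\epsilon\mu/16$. Fix $h$ with $\operatorname{err}(h)-\operatorname{err}(h^*)>\gamma$, and put $V:=[h(x)\ne z]-[h^*(x)\ne z]$. By Equation 3,

$$E V=E\big((f-Z)(h^*-h)\big)\ge\beta\Pr(h\ne h^*)=\beta\,E(V^2).$$

Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we obtain

$$E\,e^{-\beta V/2}\le1-\tfrac{\beta}{4}\,EV\le e^{-\beta\gamma/4}.$$

The hypothesis $h$ can minimize empirical error only if its $m$ independent values of $V$ have a nonpositive sum. By Markov's inequality applied to the product of the $m$ values of $e^{-\beta V/2}$, this has probability at most $e^{-m\beta\gamma/4}\le\delta/(2|H|)$. A union bound shows that Step 1 has excess error at most $\gamma$ with probability at least $1-\delta/2$. The proof of Theorem 2 now applies. □

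## 6. Conclusion

We reproved the theorem of Strehl et al. (2006) using one classification call per arm. Mixing payoffs with complemented independent payoffs makes excess classification error an upper bound on the impurity of a hypothesis's cells, and low impurity makes the cell averages accurate. The proof of the theorem never needs the learned hypothesis to be close to the target. It therefore has no special cases for degenerate targets, no search over costs, and no second learning algorithm.
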